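# A Nearly Perfect Kernel Prior Can Erase the Label: Tight Thresholds for Kernel Decoupled Uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Decoupled Uniformity (Dufumier et al., 2023) brings prior knowledge into contrastive learning by smoothing view centroids with kernel ridge regression. We ask how accurate the prior has to be. We study the full-batch loss at a fixed temperature $t$, with $C$ balanced classes, label-preserving augmentations and ridge $\lambda\le 1/C$. The prior gives weight $1-\eta\ge 1/2$ to the true label and weight $\eta$ to an arbitrary normalized kernel.

We show that the tolerated contamination is of order $\min\{\lambda C^2,1/(\lambda C^2)\}$. Well below this level, every minimizer in dimension at least $C-1$ has nearly optimal downstream loss. Well above it, there are instances on which every minimizer fails in all large dimensions. In particular, when $\eta\lambda C^2$ is large, random bits can make every minimizer exactly independent of the label. On this side we find the exact law. If $\eta\to0$, $\lambda C\to0$ and $\eta\lambda C^2\to\theta>0$, with unconstrained dimension, the worst-case between-class variance of a minimizer tends to $(1-\theta/4t)_+$.

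## 1 Introduction

Contrastive learning (CL) keeps the features of an image that survive data augmentation, whether or not they are meaningful. The RandBits experiment of Chen et al. (2021) shows the danger: a few random bits, shared by all views of an image, can displace its semantic content.

Dufumier et al. (2023) address this with prior knowledge. Their loss repels the centroids of the views of different images, after smoothing these centroids with a kernel built on attributes or on a generative model. Their analysis asks the kernel to connect the images of each class, and takes a ridge parameter of order $n^{-1/2}$ for batch size $n$. It concerns a fixed, well-aligned encoder, and leaves open what can be guaranteed for the encoder that the loss selects.

We study this question in a very favorable situation, where the prior contains the one-hot label itself and a small amount $\eta$ of other features. For $\eta<1/3$, every pair from one class is more similar than every pair from two classes. We show that this is not enough, and we determine how small $\eta$ must be.

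Our contributions, for the full-batch loss with $C$ balanced classes, label-preserving augmentations, $\eta\le1/2$ and $\lambda\le1/C$, are as follows.

1. We prove a downstream guarantee for minimizers in the window $\eta\ll\lambda C^2\ll1/\eta$. It needs no assumption on alignment or on the overlap of augmentations.
2. We show that both ends of the window are optimal up to constants depending on the temperature. Above it, the label can be erased completely. Below it, class means can collapse, and for $t>1$ every linear probe can be limited to accuracy $\frac12+\frac1{2C}$.
3. At the upper end, as $\eta\to0$ and $\lambda C\to0$ with unconstrained dimension, we compute the worst case exactly. Random bits are the most harmful contamination, and erasure starts at $\eta\lambda C^2=4t$.

## 2 Related Works

Downstream guarantees for CL have been derived from latent classes (Arora et al., 2019), from the augmentation graph (HaoChen et al., 2021; Wang et al., 2022) and from restricted function classes (Parulekar et al., 2023). The closest work is Dufumier et al. (2023), which applies the uniformity loss of Wang and Isola (2020) to kernel-smoothed centroids. We take both the training loss and the downstream criterion from it.

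Negative results are known without a prior. Wang et al. (2022) and Saunshi et al. (2022) show that some minimizers transfer poorly when augmentations do not overlap. Robinson et al. (2021) construct InfoNCE minimizers that suppress a given feature, alongside others that keep it. Xue et al. (2023) trace feature suppression in linear models to simplicity bias and limited dimension. In our examples every minimizer fails, extra dimensions do not help, and the label is given to the loss.

Koromilas et al. (2024) describe the minimizers of several mini-batch losses. Vock et al. (2026) do so for InfoNCE weighted by labels or metadata. Neither treats ridge-smoothed centroids. To our knowledge, no matching upper and lower bounds on the accuracy required of such a prior were known.

Our constructions use the RandBits design of Chen et al. (2021). The proofs also use three classical tools: the tensor expansion of dot-product kernels (Schoenberg, 1942), eigenvalue certificates of optimality (Delorme and Poljak, 1993), and small four-wise independent sample spaces (Alon et al., 1986).

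## 3 CL with a Contaminated Prior

**Problem setup.** Images $\bar x\sim p$ and views $x\sim\mathcal A(\cdot|\bar x)$ range over finite sets $\bar{\mathcal X}$ and $\mathcal X$, all of whose points have positive probability. The label $y$ of an image is uniform on $C\ge2$ classes. Augmentations preserve labels, meaning that images from different classes have no view in common. An encoder is any map $f:\mathcal X\to\mathbb S^{d-1}$, and its centroids are $\mu(\bar x)=\mathbb E[f(x)|\bar x]$. We write $|\cdot|$ for the Euclidean norm and use a prime for an independent copy.

**Definition 3.1** (Kernel Decoupled Uniformity). For a kernel $K$ on $\bar{\mathcal X}$, let $(Tu)(\bar x)=\mathbb E_{\bar x'}K(\bar x,\bar x')u(\bar x')$. For a ridge $\lambda>0$ and a temperature $t>0$, set
$$S=T(T+\lambda I)^{-1},\qquad \hat\mu=S\mu,\qquad \mathcal L_\lambda(f)=\log\mathbb E\,e^{-t|\hat\mu-\hat\mu'|^2}.$$

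This includes the empirical loss $\hat{\mathcal L}$ of Dufumier et al. on a fixed balanced batch. Take $p$ uniform on the $n$ images and $\mathcal A$ uniform on the sampled views. Then $S=(K_n+n\lambda I)^{-1}K_n$ and $e^{\mathcal L_\lambda}=\frac1n+\frac{n-1}ne^{\hat{\mathcal L}}$, so the two losses have the same minimizers.

**Definition 3.2** (Downstream criteria). Let $\mu_y=\mathbb E[f(x)|y]$. The supervised loss of Dufumier et al. and the between-class variance are
$$\mathcal L_{sup}(f)=\log\mathbb E\,e^{-|\mu_y-\mu_{y'}|^2},\qquad \mathcal V(f)=\mathbb E|\mu_y-\mathbb E\mu_y|^2 .$$
The pairwise error $\mathrm{err}(f)$ is the probability that $|f(x)-\mu_y|\ge|f(x)-\mu_{y'}|$, where $y$ is the class of $x$ and $y'$ is uniform on the other classes.

The *ideal encoder* $f^\star$ sends the classes to the vertices of a centered regular simplex. It has $\mathcal V(f^\star)=1$ and $\mathcal L_{sup}(f^\star)<-1/2$. The worst possible values are $\mathcal V=0$ and $\mathcal L_{sup}=0$.

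**Assumption 1** (Contaminated prior). We have $0<\eta\le1/2$, $\lambda\le1/C$ and
$$K(\bar x,\bar x')=(1-\eta)\,\mathbf 1_{y=y'}+\eta\,\psi(\bar x)\cdot\psi(\bar x'),$$
where $\psi$ is an arbitrary map to unit vectors.

This is the cosine kernel of the prior $(\sqrt{1-\eta}\,e_y,\sqrt\eta\,\psi)$, where $e_y$ is the one-hot label. For $\eta<1/3$, the $2\eta$-kernel graph of Dufumier et al. consists of one clique per class and no other edge. Two quantities govern our results:
$$\theta_+=\eta\lambda C^2,\qquad\theta_-=\frac{\eta}{\lambda C^2}.$$
Below, $c_t$ and $\kappa_t$ are sufficiently large constants depending only on $t$.

### 3.1 A window in which the prior works

**Theorem 1** (Guarantee for minimizers). Under Assumption 1, every encoder with $\mathcal L_\lambda(f)\le\mathcal L_\lambda(f^\star)$ satisfies
$$0\le\mathcal L_{sup}(f)-\mathcal L_{sup}(f^\star)\le c_t(\theta_++\theta_-)^{1/3}.$$
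The same upper bound holds for $1-\mathcal V(f)$ and $\mathrm{err}(f)$. Proof in Appendix A.2.

The theorem applies to every minimizer when $d\ge C-1$, and to minimizers over any function class containing $f^\star$.

**Intuition.** Suppose the encoder uses $r$ directions of $\psi$ in place of the label. These directions share a kernel trace of $\eta$, so ridge shrinkage costs about $\lambda r/\eta$. Imperfect uniformity costs about $1/r$. The total is at least of order $\sqrt{\lambda/\eta}$, whereas the label costs about $\lambda C+1/C$. The label is cheaper precisely inside the window.

### 3.2 Above the window: the label is erased

**Definition 3.3** (RandBits extension). A *bit source* is the uniform law on a subgroup $H\subseteq\{\pm1\}^r$ that contains $-\mathbf 1$, has four-wise independent coordinates, and is invariant under a transitive group of coordinate permutations. Given a base dataset as in the problem setup, we append an independent $b\sim H$ to each image. Augmentations act on the base image and leave $b$ unchanged.

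The full cube is a bit source. Smaller sources will let our examples fit in one batch.

**Theorem 2** (Erasure). Let $\eta\le1/2$, $\lambda\le1/C$ and $\theta_+\ge\kappa_t$. There is a bit source with $|H|\le1/(C\lambda^2)$ such that the following holds for every base dataset and every $d\ge r$. With $\psi=b/\sqrt r$, every minimizer of $\mathcal L_\lambda$ is a linear function of $b$ alone. Hence $\mathcal L_{sup}=0$, and every classifier on the representation, linear or not, has accuracy $1/C$. Proof in Appendix A.4.

**Interpretation.** The label has most of the kernel's weight, but this weight is divided among $C$ directions. A weak feature shared by all classes can have larger eigenvalues, and the smoother then shrinks it less.

These minimizers are perfectly aligned, their centroids lie in the RKHS, and each class has diameter one in the kernel graph. Yet at $t=1$ the gap $\mathcal L_{sup}-\mathcal L_\lambda$ is $2-O(\lambda C)$. Theorem 3 of Dufumier et al. would suggest a gap of order $\eta$ for large batches. The step $\|A\|_2\le\|\alpha\|_2$ in its proof omits the operator norm of the matrix of embeddings, which can be of order $\sqrt n$. We do not use that theorem.

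### 3.3 Below the window: class means collapse

**Theorem 3** (Small ridge). Let $\eta\le1/2$, $\lambda\le1/C$ and $\theta_-\ge\kappa_t$. There is a bit source with $|H|\le1/(C\lambda^2)$ such that the following holds for every base dataset and every $d\ge Cr$. With $\psi=e_y\otimes b/\sqrt r$, every minimizer satisfies
$$\mathcal L_{sup}(f)\ge-c_t\,\theta_-^{-1/4}.$$
If $t>1$, the source can be chosen so that every minimizer has $\mu_y=0$ for all $y$, and every affine classifier on it has accuracy at most $\frac12+\frac1{2C}$. Proof in Appendix A.5.

An affine classifier returns the class with the largest affine score, breaking ties in a fixed order. In this example the prior is exactly zero between different classes.

### 3.4 Random bits are the worst contamination

Let $\mathcal V_{\min}(C,\eta,\lambda)$ be the infimum of $\mathcal V(f)$ over all instances satisfying Assumption 1 and all their minimizers in dimension $d\ge|\mathcal X|$.

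**Theorem 4** (Exact worst case). Fix $t>0$ and $\theta>0$. If $\eta\to0$, $\lambda C\to0$ and $\eta\lambda C^2\to\theta$, then
$$\mathcal V_{\min}(C,\eta,\lambda)\longrightarrow\Big(1-\frac\theta{4t}\Big)_+.$$
The limit is attained by appending $r=\lfloor\eta C/2\rfloor$ independent bits to any base dataset, with $\psi=b/\sqrt r$. If $\theta>4t$, all minimizers of this example are eventually independent of the label. If $\theta<4t$, eventually no instance has a label-independent minimizer in dimension $d\ge|\mathcal X|$. Proof in Appendix A.6.

The lower bound on $\mathcal V_{\min}$ assumes no symmetry, and it allows $\psi$ to be correlated with the label.

## 4 Consequences for the Hyper-parameters

**Batch size.** Take $\lambda=n^{-1/2}$ on a fixed balanced batch of $n\ge C^2$ images. The bound of Theorem 1 is small when
$$\eta^2C^4\ll n\ll C^4/\eta^2 .$$
Neither end can be improved beyond constants. Indeed, suppose $n/C$ is a power of two. In Theorems 2 and 3, $|H|$ is a power of two and is at most $n/C$, so both examples can be built with exactly $n$ images. By contrast, $\lambda=C^{-2}$ gives the bound $c_t(2\eta)^{1/3}$ for all $n$ and $C$.

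**A worked example.** Take the default values $t=2$ and $\lambda=1/1600$ of Dufumier et al., applied to the whole dataset. Let $C=1000$ and $\eta=0.02$, and append $r=8$ independent bits. Similarities are at least $0.96$ within a class and at most $0.02$ between classes. The erasure condition (7) below has left side at least $0.64\times0.68>0.43$ and right side below $0.38$. Every minimizer in dimension $d\ge8$ therefore encodes the eight bits and nothing else.

## 5 Conclusion

In our setting, a kernel that perfectly connects and separates the classes does not ensure a useful minimizer. The tolerated contamination is of order $\min\{\lambda C^2,1/(\lambda C^2)\}$, which suggests tying the ridge to the number of classes.

These results concern global minimizers and the output on which the loss is computed. They do not cover resampled mini-batches or features taken before a projection head. Theorem 1 controls $\mathcal L_{sup}$ and pairwise error, which is weaker than controlling $C$-way error, and we do not claim that its exponent $1/3$ is optimal.

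## Appendix A. Proofs

### A.1 Notation and basic estimates

Operators act coordinatewise on vector-valued functions, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $t$. Put
$$\Sigma_u=\mathbb E\,uu^\top,\qquad N(u)=\operatorname{tr}\Sigma_u^{1/2},\qquad J_\tau(u)=\mathbb E\,e^{-\tau|u-u'|^2}.$$
Note that $\|\Sigma_u\|_F^2=\mathbb E(u\cdot u')^2$. If $P$ is an orthogonal projection of rank $k$ on scalar functions, then $\Sigma_{Pu}\preceq\Sigma_u$ and $\Sigma_{Pu}$ has rank at most $k$. Hence
$$N(Pu)\le N(u),\qquad \|Pu\|^4/k\le\|\Sigma_{Pu}\|_F^2\le\|\Sigma_u\|_F^2.\tag{1}$$

Let $\Pi$ be conditional expectation given the label. Then $T=\frac{1-\eta}C\Pi+\eta T_\psi$, where $T_\psi\succeq0$ has kernel $\psi\cdot\psi'$ and trace one. Set
$$\ell=\frac{\lambda C}{1-\eta}\le2,\qquad s=\frac1{1+\ell}\ge\frac13,\qquad\Delta=\lambda C+\frac1C.$$
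Let $v$ be the centroid function of $f^\star$. It satisfies $\mathbb Ev=0$, $\|\Sigma_v\|_{op}=\frac1{C-1}$ and $|v-v'|^2=D_0\mathbf 1_{y\ne y'}$, where $D_0=\frac{2C}{C-1}$. For an encoder $f$, define
$$m=\Pi\mu,\qquad\xi=\mu-\hat\mu,\qquad\delta=1-\|\hat\mu\|^2,\qquad\gamma=\mathcal L_\lambda(f)+2t\le2t,$$
$$\beta=e^{t(1-|\hat\mu|^2)},\qquad\tilde\mu=\sqrt\beta\,\hat\mu,\qquad\sigma=\|\Sigma_{\tilde\mu}\|_F.$$

**Lemma 5** (The smoother).

(a) The operator $R=S-s\Pi$ satisfies $0\preceq R\preceq(\eta/\lambda)I$ and $\|Rv\|^2\le4\eta\ell$.

(b) We can write $\hat\mu=h+\omega$, where $h$ depends only on the label and
$$\delta\ge(1-\|\mu\|^2)+\|\xi\|^2+2\ell\|h\|^2+\frac{2\lambda}\eta N(\omega)^2.\tag{2}$$

*Proof.* (a) Let $B=\frac{1-\eta}C\Pi+\lambda I$. Then $\lambda B^{-1}=I-s\Pi$ and $R=\lambda[B^{-1}-(B+\eta T_\psi)^{-1}]$. Apply $0\preceq I-(I+X)^{-1}\preceq X$ to $X=\eta B^{-1/2}T_\psi B^{-1/2}$. This gives
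$$0\preceq R\preceq\frac\eta\lambda(I-s\Pi)T_\psi(I-s\Pi)\preceq\frac\eta\lambda I.$$
We also have $R\preceq S\preceq I$, and $\langle v,T_\psi v\rangle=\sum_k|\mathbb E\,v\psi_k|^2\le\|\Sigma_v\|_{op}$. Since $1-s\le\ell$,
$$\|Rv\|^2\le\langle v,Rv\rangle\le\frac{\eta\ell^2}{\lambda(C-1)}\le4\eta\ell.$$

(b) We have $\hat\mu=T\xi/\lambda=h+\omega$, with $h=\Pi\xi/\ell$, $\omega=U\psi$ and $U=\frac\eta\lambda\mathbb E\,\xi\psi^\top$. Therefore
$$\|\mu\|^2-\|\hat\mu\|^2=\|\xi\|^2+2\langle\xi,\hat\mu\rangle=\|\xi\|^2+2\ell\|h\|^2+\frac{2\lambda}\eta\|U\|_F^2.$$
Finally, $N(\omega)$ is the nuclear norm of $U\Sigma_\psi^{1/2}$. It is at most $\|U\|_F\|\Sigma_\psi^{1/2}\|_F=\|U\|_F$. ∎

Since $(I-\Pi)h=0$, we also have
$$1-\mathcal V(f)=(1-\|\mu\|^2)+\|(I-\Pi)(\omega+\xi)\|^2+|\mathbb E\mu|^2.\tag{3}$$

**Lemma 6** (Interpolation). For all functions $u,w$, we have $\langle u,w\rangle^2\le\|w\|\,N(w)\,\|\Sigma_u\|_F$.

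*Proof.* Use an eigenbasis of $\Sigma_w$, and put $p_j=\|w_j\|$, $q_j=\|u_j\|$. Then $N(w)=\sum p_j$ and $\sum q_j^4\le\|\Sigma_u\|_F^2$. By Cauchy–Schwarz,
$$\langle u,w\rangle^2\le\Big(\sum p_jq_j\Big)^2\le\sum p_j\sum p_jq_j^2\le N(w)\,\|w\|\,\|\Sigma_u\|_F.\qquad∎$$

**Lemma 7** (Encoders with small loss). Every encoder satisfies
$$e^\gamma\ge e^{2t\delta}+2t^2\sigma^2.\tag{4}$$
Each of $\delta$, $\sigma^2$, $|\mathbb E\mu|^2$, $\|\Sigma_\mu\|_F^2$, $\|\tilde\mu-\mu\|^2$, $\|\tilde\mu-\hat\mu\|^2$ and $\|\beta-1\|^2$ is $\lesssim\gamma$. If $\mathcal L_\lambda(f)\le\mathcal L_\lambda(f^\star)$, then $\gamma\lesssim\Delta$.

*Proof.* Expanding the exponential,
$$e^\gamma=\mathbb E\,\beta\beta'e^{2t\hat\mu\cdot\hat\mu'}=\sum_{k\ge0}\frac{(2t)^k}{k!}\big|\mathbb E\,\beta\hat\mu^{\otimes k}\big|^2.$$
Keep $k=0,2$ and use $\mathbb E\beta\ge e^{t\delta}$. This gives (4), and hence $\sigma^2\lesssim\gamma$. Jensen's inequality applied to $\mathcal L_\lambda$ gives $\gamma\ge2t(\delta+|\mathbb E\hat\mu|^2)$. With (2), this bounds $\delta$ and $|\mathbb E\mu|^2$.

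The maps $z\mapsto e^{t(1-|z|^2)}$ and $z\mapsto e^{t(1-|z|^2)/2}z$ are bounded and Lipschitz, with constants depending only on $t$. On the unit ball they differ from $1$ and $z$, respectively, by $\lesssim1-|z|^2$. Thus
$$|\beta-1|+|\tilde\mu-\mu|\lesssim|\xi|+(1-|\mu|^2).$$
By (2), the right side has $L^2$ norm at most $2\sqrt\delta$. This bounds $\|\beta-1\|$, $\|\tilde\mu-\mu\|$ and $\|\tilde\mu-\hat\mu\|$. It also gives $\|\Sigma_\mu-\Sigma_{\tilde\mu}\|_F\lesssim\sqrt\delta$.

For the last claim, put $z=(I-S)v$. Since $s\Pi\preceq S\preceq I$, we have $\|z\|^2\le\langle v,z\rangle\le1-s\le\ell$. The $L^2$ gradient of $J_t$ at $v$ is $-4te^{-tD_0}v$, and the Hessian of $e^{-t|\cdot|^2}$ is at most $2tI$. Therefore
$$J_t(Sv)\le J_t(v)+4t\langle v,z\rangle+2t\|z\|^2\le e^{-2t}+\frac1C+6t\ell.$$
Taking logarithms gives $\mathcal L_\lambda(f^\star)+2t\lesssim\Delta$. ∎

### A.2 Proof of Theorem 1

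**A common measure of error.** Let $D_m=|m-m'|^2\in[0,4]$ and
$$Q=1-\mathcal V(f)+\mathbb E\big[(D_m-D_0)^2\mathbf 1_{y\ne y'}\big].$$
Expand $e^{-\tau D_m}$ to second order at $D_0$, and use $\mathbb E[(D_0-D_m)\mathbf 1_{y\ne y'}]=2(1-\mathcal V(f))$. For $\tau=1$, and uniformly for $\tau\in[t/9,t]$, we obtain
$$J_\tau(m)-J_\tau(v)\asymp Q.\tag{5}$$
Both $J_1(m)$ and $J_1(v)$ lie in $[e^{-4},1]$, so $\mathcal L_{sup}(f)-\mathcal L_{sup}(f^\star)\asymp Q$.

A pairwise error requires $D_m<1$ or $|f(x)-\mu_y|\ge1/2$. We have $D_0\ge2$ and $\mathbb E|f(x)-\mu_y|^2=1-\|m\|^2\le1-\mathcal V(f)$. Markov's inequality then gives $\mathrm{err}(f)\le4Q$. It remains to bound $Q$. Put
$$\Theta=\eta\Delta^2/\lambda\le2(\theta_++\theta_-).$$

**First bound.** Let $w=(I-\Pi)\omega=(I-\Pi)\hat\mu$. By Lemmas 6 and 7 and by (1),
$$\|w\|^2=\langle\hat\mu,w\rangle\lesssim\sqrt{\|w\|N(\omega)\sigma}+\sqrt\Delta\,\|w\|.$$
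So either $\|w\|^2\lesssim\Delta$ or $\|w\|^6\lesssim N(\omega)^2\sigma^2$. By (2) and Lemma 7, $N(\omega)^2\sigma^2\lesssim\Theta$. Now (3) gives $1-\mathcal V(f)\lesssim\Theta^{1/3}+\Delta$. Moreover,
$$D_0-D_m=(1-|m|^2)+(1-|m'|^2)+2m\cdot m'+\frac2{C-1}.$$
Its mean square is $\lesssim1-\mathcal V(f)+\|\Sigma_\mu\|_F^2+C^{-2}$, by (1). Hence $Q\lesssim\Theta^{1/3}+\Delta$.

**Second bound.** The Gaussian is Lipschitz, so Lemma 5(a) gives $|J_t(S\mu)-J_{ts^2}(m)|\lesssim\eta/\lambda$, and likewise for $v$. Since $J_t(S\mu)\le J_t(Sv)$, (5) yields $Q\lesssim\eta/\lambda$.

Finally, $\min\{\Delta,\eta/\lambda\}\le(\Delta^2\eta/\lambda)^{1/3}=\Theta^{1/3}$. The two bounds together give $Q\lesssim\Theta^{1/3}$. ∎

### A.3 Tools for the examples

Write $A\phi(\bar x)=\mathbb E[\phi(x)|\bar x]$.

**Lemma 8** (Certificate). Let $f^0$ be an encoder and $D^0=|SAf^0-(SAf^0)'|^2$. On scalar functions $\phi\in L^2(\mathcal X)$, consider the quadratic form
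$$\mathcal Q(\phi)=\mathbb E\big[e^{-tD^0}(SA\phi-(SA\phi)')^2\big].$$
If all coordinates of $f^0$ lie in its top eigenspace, then so do all coordinates of every minimizer of $\mathcal L_\lambda$.

*Proof.* Let $\Lambda$ be the top eigenvalue. Every encoder has $\sum_j\|f_j\|^2=1$. The tangent inequality $e^{-tD}\ge e^{-tD^0}(1-t(D-D^0))$ gives
$$e^{\mathcal L_\lambda(f)}\ge e^{\mathcal L_\lambda(f^0)}+t\Big(\Lambda-\sum_j\mathcal Q(f_j)\Big).$$
The last term is positive unless every $f_j$ lies in the top eigenspace. ∎

**Lemma 9** (Bit sources). For every power of two $r\ge4$ there is a bit source with $|H|\le2r^2$. For any bit source and any $0<\tau\le t$, the kernel $k=e^{2\tau b\cdot b'/r}$ satisfies $\mathbb E_{b'}k=w_0$ and $\mathbb E_{b'}[kb'_j]=w_1b_j$, where
$$\frac{2\tau^2}r\le w_0-1\le\frac{\cosh2t}r,\qquad w_1\le\min\Big\{\frac{\sinh2t}r,\ \frac{2\tau}r+\frac{3\sinh2t}{r^2}\Big\}.\tag{6}$$
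For the full cube, $w_1/w_0=\tanh(2\tau/r)$.

*Proof.* Index the coordinates by $j\in\mathbb F_r$, and take $b_j=(-1)^{u_0+\operatorname{Tr}(u_1j+u_2j^3)}$ with $(u_0,u_1,u_2)$ uniform in $\mathbb F_2\times\mathbb F_r^2$. These vectors form a group that contains $-\mathbf 1$. It is invariant under translations of $j$, since $\operatorname{Tr}(uj^2)$ is $\mathbb F_2$-linear in $j$.

A product of one or three distinct coordinates has mean zero because of $u_0$, and a product of two because of $u_1$. For four distinct indices, either $\sum j_i\ne0$ or $\sum j_i^3=(j_1+j_2)(j_1+j_3)(j_2+j_3)\ne0$. This proves four-wise independence.

For any source, $k$ is a convolution kernel on $H$, so the characters $1$ and $b_j$ are eigenfunctions. By transitivity, the $b_j$ share one eigenvalue. The variable $g=b\cdot b'/r\in[-1,1]$ is symmetric, with $\mathbb Eg^2=1/r$ and $\mathbb Eg^4\le3/r^2$. Thus $w_0=\mathbb E\cosh(2\tau g)$ and $w_1=\mathbb E\,g\sinh(2\tau g)$, and their power series give (6). On the cube, both expectations factor over the coordinates. ∎

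### A.4 Proof of Theorem 2

Let $\Pi_1$ project onto the span of $b_1,\dots,b_r$, which is orthogonal to the functions of the label. Then $T_\psi=\Pi_1/r$, so
$$S=s\Pi+s_1\Pi_1,\qquad s_1=(1+\lambda r/\eta)^{-1}.$$
Both the image and the view determine $(y,b)$. Hence $SA\phi=s\phi_0+s_1\phi_1$, where $\phi_0$ and $\phi_1$ are the orthogonal projections of $\phi$ onto the functions of $y$ and the linear functions of $b$.

Take $f^0=b/\sqrt r$ and $\tau=ts_1^2$, so that $e^{-tD^0}=e^{-2\tau}k$. As an operator on images, $k$ has eigenvalue $w_0$ on constants, $0$ on centered functions of $y$, and $w_1$ on the bits. Therefore
$$\mathcal Q(\phi)=2e^{-2\tau}\big[s^2w_0\operatorname{Var}\phi_0+s_1^2(w_0-w_1)\|\phi_1\|^2\big].$$
By Lemma 8, every minimizer is linear in $b$ as soon as
$$s_1^2\,(1-w_1/w_0)>s^2.\tag{7}$$

Put $a=4\cosh2t$ and take $\kappa_t\ge8a^2$. Let $r$ be the power of two in $[a/(\lambda C),2a/(\lambda C))$, and use the small source of Lemma 9. By (6), $w_1/w_0<\lambda C/4$. Since $\theta_+\ge4a$, we have $r\le\eta C/2$, and so
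$$\frac s{s_1}\le\frac{1+\lambda C/2}{1+\lambda C}\le1-\frac{\lambda C}4.$$
This proves (7). Also $C\ge\theta_+\ge8a^2$, which gives $|H|\le8a^2/(\lambda C)^2\le1/(C\lambda^2)$. The remaining claims hold because $b$ is independent of $y$. ∎

### A.5 Proof of Theorem 3

Let $\Pi_2$ project onto the span of the coordinates of $e_y\otimes b$. Then $T_\psi=\Pi_2/(Cr)$ and
$$S=s\Pi+s_2\Pi_2,\qquad s_2=\Big(1+\frac r{C\theta_-}\Big)^{-1}.$$
Take $f^0=e_y\otimes b/\sqrt r$ and $\tau=ts_2^2$. Then $e^{2\tau-tD^0}$ equals $k$ within a class and $1$ between classes.

In both cases below we use the small source with $4\le r\le2\sqrt{\theta_-}$. Its size satisfies $|H|\le8\theta_-\le1/(C\lambda^2)$, since $8\eta\lambda\le C$.

**Any temperature.** Take $r\in[\sqrt{\theta_-},2\sqrt{\theta_-})$. Comparing a minimizer with $f^0$ and using (6),
$$\gamma\le2t(1-s_2^2)+\frac{w_0-1}C\lesssim\frac1{C\sqrt{\theta_-}}.$$
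By (1) and Lemma 7, $\|m\|^4\le C\|\Sigma_\mu\|_F^2\lesssim\theta_-^{-1/2}$. Jensen's inequality gives $\mathcal L_{sup}\ge-2\|m\|^2$, which proves the first claim.

**Temperature $t>1$.** Fix a power of two $r\ge4$ with $3\sinh(2t)/r\le t(t-1)$. The kernel $e^{2\tau-tD^0}$ has eigenvalue $(C-1+w_0)/C$ on constants, $(w_0-1)/C$ on centered functions of $y$, and $w_1/C$ on the range of $\Pi_2$. Writing $\phi_2$ for the projection of $\phi$ onto that range,
$$\mathcal Q(\phi)=\frac{2e^{-2\tau}}C\big[s^2C\operatorname{Var}\phi_0+s_2^2(C-1+w_0-w_1)\|\phi_2\|^2\big].$$
For $\theta_-\ge r^2$ we have $Cs_2^{-2}\le C+3r/\theta_-$. As $s<1$, the second coefficient exceeds the first whenever $w_0-1-w_1\ge3r/\theta_-$. By (6),
$$w_0-1-w_1\ge\frac{2\tau(\tau-1)-t(t-1)}r.$$
As $\theta_-\to\infty$, the right side tends to $t(t-1)/r>0$, uniformly in $C$. The condition therefore holds when $\kappa_t$ is large.

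By Lemma 8, every minimizer has the form $f=U_yb$ for some matrices $U_y$. Its law on each class is symmetric about zero, so $\mu_y=0$. The decision regions of an affine classifier are convex, and exactly one contains zero. No other region contains both $z$ and $-z$. Thus at least $C-1$ classes have accuracy at most $1/2$. ∎

### A.6 Proof of Theorem 4

All estimates below are uniform over instances. In the stated limit,
$$\ell\sim\lambda C\to0,\qquad 1/C=o(\ell),\qquad \eta\ell^2/\lambda\to\theta.$$
Let $f$ be a minimizer. By Lemma 7, $\gamma=O(\ell)$.

**Step 1: optimality.** Put $D=|\hat\mu-\hat\mu'|^2$, $D^\star=|Sv-(Sv)'|^2$ and $W=e^{2t-tD}$. Since $d\ge|\mathcal X|$, the encoder $(\sqrt{1-\varepsilon}f,\sqrt\varepsilon f^\star)$ can be realized in $\mathbb R^d$. Its squared distances are $(1-\varepsilon)D+\varepsilon D^\star$. Differentiating at $\varepsilon=0$ gives
$$\mathbb E\,W(D-D^\star)\ge0.\tag{8}$$
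Since the Gaussian is Lipschitz,
$$|W-1|\lesssim|\xi|+|\xi'|+(1-|\mu|^2)+(1-|\mu'|^2)+|\mu\cdot\mu'|.$$
By (2) and Lemma 7, $\|W-1\|=O(\sqrt\ell)$ in $L^2(p\otimes p)$.

**Step 2: the term $D^\star$.** Since $Sv=sv+Rv$, we have $D^\star-2s^2\ge Y$, where
$$Y=s^2(|v-v'|^2-2)+2s\,(v-v')\cdot(Rv-(Rv)').$$
By Lemma 5(a), $\mathbb EY=4s\langle v,Rv\rangle\ge0$ and $\|Y\|=O(C^{-1/2}+\sqrt{\eta\ell})=o(\sqrt\ell)$. Hence
$$\mathbb E\,W(D^\star-2s^2)\ge\mathbb EY-\|W-1\|\,\|Y\|\ge-o(\ell).\tag{9}$$

**Step 3: the term $D$.** Let $\alpha=|\hat\mu|^2-(1-\delta)$, which has mean zero. Then
$$\mathbb E\,W(D-2(1-\delta))=2\,\mathbb EW\alpha-2\,\mathbb E\,W\hat\mu\cdot\hat\mu'.$$
The tensor expansion gives
$$\mathbb E\,W\hat\mu\cdot\hat\mu'=\sum_{k\ge0}\frac{(2t)^k}{k!}\big|\mathbb E\,\beta\hat\mu^{\otimes(k+1)}\big|^2\ge2t\sigma^2.$$

To bound $\mathbb EW\alpha$, let $M$ be the operator with kernel $W-\beta\beta'=\beta\beta'(e^{2t\hat\mu\cdot\hat\mu'}-1)$. This kernel is positive semidefinite, with diagonal at most $e^{2t}$. We have
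$$\langle1,M1\rangle=e^\gamma-(\mathbb E\beta)^2\le e^\gamma-1=O(\ell),\qquad\|M\|_{op}\le\|W-1\|+\|\beta\beta'-1\|=O(\sqrt\ell).$$
Positivity then gives $\|M1\|^2\le\|M\|_{op}\langle1,M1\rangle=O(\ell^{3/2})$ and $\sup|M1|\le e^t\langle1,M1\rangle^{1/2}=O(\sqrt\ell)$. Write
$$\alpha=(|\mu|^2-1+\delta-2\mu\cdot\xi)+|\xi|^2.$$
The first part has $L^2$ norm $O(\sqrt\ell)$, and the second has $L^1$ norm $O(\ell)$. So $\langle\alpha,M1\rangle=O(\ell^{5/4})$. Also $\mathbb E\alpha\beta\le0$, because $\alpha$ is centered and $\beta$ is a decreasing function of $\alpha$. Thus
$$\mathbb EW\alpha=\mathbb E\beta\,\mathbb E\alpha\beta+\langle\alpha,M1\rangle\le o(\ell),$$
and consequently
$$\mathbb E\,W(D-2(1-\delta))\le-4t\sigma^2+o(\ell).\tag{10}$$

**Step 4: lower bound on $\mathcal V$.** Combine (8)–(10), using $\mathbb EW=1+O(\ell)$, $\delta=O(\ell)$ and $1-s^2\le2\ell$. This gives
$$\delta+2t\sigma^2\le2\ell+o(\ell).$$
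Insert (2) and divide by $2\ell$:
$$\|h\|^2+\frac\lambda{\eta\ell}N(\omega)^2+\frac t\ell\sigma^2\le1+o(1).\tag{11}$$
In particular, $a=\|\omega\|=\|\hat\mu-h\|$ is bounded. Put $z=\sqrt{N(\omega)\sigma}$ and $\zeta=\sqrt{t\lambda/(\eta\ell^2)}$, so that $\zeta\to\sqrt{t/\theta}$. By Lemmas 6 and 7,
$$\|h\|^2=1+a^2-2\langle\tilde\mu,\omega\rangle+o(1)\ge1+a^2-2\sqrt a\,z-o(1).$$
The other two terms on the left of (11) sum to at least $2\zeta z^2$. Therefore
$$a^2\le2\sqrt a\,z-2\zeta z^2+o(1)\le\frac a{2\zeta}+o(1).$$
It follows that $a^2\le\theta/(4t)+o(1)$. By (3), $\mathcal V(f)\ge1-\theta/(4t)-o(1)$. A label-independent encoder has $\mathcal V=0$, so this also proves the claim for $\theta<4t$.

**Step 5: random bits attain the bound.** Use the example of Appendix A.4, with the full cube and $r=\lfloor\eta C/2\rfloor\to\infty$. Then
$$1-s^2\sim2\ell,\qquad1-s_1^2\sim\ell,\qquad1/r\sim2\ell/\theta.$$
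For a minimizer, put $q=\|\Pi_1\mu\|^2$. We have $1-\delta=s^2\|m\|^2+s_1^2q\le\|m\|^2+q\le1$. Hence $\|m\|^2=1-q+o(1)$ and
$$\delta\ge(1-s^2)\|m\|^2+(1-s_1^2)q=\ell(2-q)+o(\ell).$$
By (1) and Lemma 7, $\sigma^2\ge\|\Pi_1\tilde\mu\|^4/r=2\ell q^2/\theta+o(\ell)$. Now (4) gives
$$\gamma\ge2t\ell\,\varphi(q)-o(\ell),\qquad\varphi(q)=2-q+\frac{2t}\theta q^2.$$

The unique minimizer of $\varphi$ on $[0,1]$ is $q_*=\min\{1,\theta/4t\}$. For the competing encoder $(\sqrt{1-q_*}\,e_y,\sqrt{q_*/r}\,b)$, the value of $\mathcal L_\lambda+2t$ is
$$2t\big(1-s^2(1-q_*)-s_1^2q_*\big)+r\log\cosh\frac{2ts_1^2q_*}r+O(1/C)=2t\ell\,\varphi(q_*)+o(\ell).$$
Minimality forces $q\to q_*$. Thus $\mathcal V(f)\le1-q\to(1-\theta/4t)_+$, matching Step 4.

Finally, suppose $\theta>4t$. The left side of (7) is at least
$$s_1^2(1-2t/r)=1-(1+4t/\theta)\ell+o(\ell),$$
while its right side is $1-2\ell+o(\ell)$. So (7) eventually holds, and every minimizer is a function of the bits alone. ∎
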